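# How Dimension Limits the Boomerang Effect of Nearest-Neighbor Energy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks by how much peer comparisons can raise aggregate electricity consumption when each user is compared with the average of her $k$ nearest neighbors in $\mathbb R^d$. We use the consumption game of Zhou, Roozbehani, Dahleh, and Tomlin with fixed prices and arbitrary distinct locations. Suppose first that all users have the same ratio of peer strength to utility curvature. Then aggregate consumption never rises on a line. In the plane it can rise, but by at most an absolute constant factor, whatever the ratio. If the ratios differ but are at most one, an absolute bound holds in every dimension $d\le3$. In contrast, for $d\ge24$, any $k\ge2$, and a common ratio of at least $4/5$, one high consumer can multiply aggregate consumption by a power of the number of users. The upper bounds, whose constants are very large, rest on a dimension-free estimate: in $\ell$ steps, the random walk on a $k$-nearest-neighbor graph has mean squared displacement $O(2^\ell)$, in units of its initial neighborhood radius.

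## I. Introduction

Home energy reports tell a household how its consumption compares with that of about one hundred nearby, similar homes [1]. Such comparisons can lead frugal households to consume more, which is known as the boomerang effect [2].

Zhou, Roozbehani, Dahleh, and Tomlin [3] model these reports as a network game. They show that identical users facing one price conserve energy, and that a single high consumer can pull up the consumption of her neighbors. They do not bound the total increase once it has spread to the neighbors' neighbors and beyond. On an arbitrary network there is no such bound, since everybody could be compared with the same household. A comparison network, however, is built by selecting nearest neighbors, on a map or in a space of household attributes. We ask whether this rule alone keeps the boomerang effect under control.

The question concerns the largest column sum of $(I-tW)^{-1}$, where $W$ is the row-normalized $k$-nearest-neighbor matrix. Uniform boundedness of these sums is also a standard assumption in spatial econometrics [4], [5]. The best criterion we know for arbitrary locations and arbitrary $k$ comes from Stone's lemma [6] in the form of Miller, Teng, Thurston, and Vavasis [7]: the column sums of $W$ are at most the kissing number $\tau_d$. This gives boundedness for $t<1/\tau_d$, that is, for $t<1/6$ in the plane and $t<1/12$ in space.

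The closest work on longer paths is by Eppstein, Paterson, and Yao [8]. For $k=1$, they bound the size of a component by a polynomial in its diameter. For random data, hubs in high dimension are studied in [9], and the stationary distribution of the nearest-neighbor walk in [10].

In this paper, we extend the range of boundedness to $t<1/2$ in the plane and $t\le1/4$ in space, uniformly in $k$ and in the number of users. The first range covers every peer strength in the game of [3], and the second covers its standing assumption. We also show that boundedness fails under that assumption in dimension 24, for every $k\ge2$, and that it fails in the plane for $k=2$ and $t$ near one.

Section II describes the game and the network. Section III states the main results, and Section IV the estimates behind them. Section V concludes. The proofs are in the Appendix.

## II. Game-Theoretic Model

### A. Players

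The users are $\mathcal I=\{1,\dots,n\}$. As in [3], user $i$ chooses a consumption $x_i\ge0$ to maximize
$$u_i=a_ix_i-b_ix_i^2-p_ix_i+\gamma_ix_i\Big(\sum_jw_{ij}x_j-x_i\Big).$$
Throughout, the prices $p_i$ are fixed, $a_i>p_i$, $b_i>0$, and $\gamma_i\ge0$. A user who receives no report has $\gamma_i=0$. The standing assumption of [3] adds $\gamma_i<b_i$; we restrict $\gamma_i$ only where stated.

### B. Comparison Network

The users have distinct locations $z_i\in\mathbb R^d$. For $1\le k<n$, let $\mathcal N_i$ consist of the $k$ other users closest to $z_i$ in Euclidean distance, with ties broken arbitrarily. Put $w_{ij}=1/k$ for $j\in\mathcal N_i$ and $w_{ij}=0$ otherwise. We call $W$ a *$k$-NN network in $\mathbb R^d$*.

Let $r_i=\max_{j\in\mathcal N_i}|z_i-z_j|$. The closed ball $\bar B(z_i,r_i)$ contains at least $k+1$ users, and its interior at most $k$. In particular,
$$r_j\le r_i+|z_i-z_j|\qquad\forall\, i,j\in\mathcal I.\tag{1}$$
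The kissing number $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise angles of at least $60^\circ$. It satisfies $\tau_1=2$, $\tau_2=6$, $\tau_3=12$, and $\tau_d\le3^d$.

**Lemma 1** ([6], [7]). *For every $u\in\mathbb R^d$, at most $\tau_dk$ users satisfy $0<|z_i-u|\le r_i$.*

### C. Equilibrium

Define
$$y_i=\frac{a_i-p_i}{2b_i},\qquad t_i=\frac{\gamma_i}{2(b_i+\gamma_i)}.$$
Here $y_i$ is the consumption without peer effects. We always have $t_i<1/2$, and $\gamma_i\le b_i$ is equivalent to $t_i\le1/4$.

The best response is $x_i=(1-2t_i)y_i+t_i(W\mathbf x)_i$. This map is positive and contracts the maximum norm. With $T=\operatorname{diag}(t_i)$, the unique Nash equilibrium is therefore
$$\mathbf x^*=\sum_{\ell\ge0}(TW)^\ell(I-2T)\mathbf y.\tag{2}$$

**Definition 1** (Amplification). The amplification is $R=\mathbf 1^\top\mathbf x^*/\mathbf 1^\top\mathbf y$. For $0\le t<1$, the largest Katz–Bonacich centrality is
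$$\kappa(W,t)=\max_j\sum_iG_{ij},\qquad G=(I-tW)^{-1}.$$

By (2), $R\le\kappa(W,t)$ whenever all $t_i\le t$. If the ratio $\gamma_i/b_i$ is common to all users, so that $t_i=t$, then
$$\sup_{\mathbf y>0}R=(1-2t)\,\kappa(W,t).\tag{3}$$
At least half of this supremum is reached in the high-consumer scenario of [3, Theorem 7]. It suffices to give the most central user $y_j=n+1$ and every other user $y_i=1$.

## III. Theoretical Statements

We begin with the elementary consequence of Lemma 1.

**Theorem 1 (Users on a Line).** *Suppose that all $t_i$ equal $t<1/\tau_d$. Then every $k$-NN network in $\mathbb R^d$ satisfies $R\le(1-2t)/(1-\tau_dt)$. In particular, $R\le1$ on a line for every common ratio $\gamma_i/b_i$. In the plane, $R>1$ is possible for every $k$ and every common $t\in(0,3/10)$.*

This bound becomes infinite at $\gamma_i/b_i=1/2$ in the plane and at $\gamma_i/b_i=1/5$ in space. Our main result shows that the amplification stays bounded beyond these values.

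**Theorem 2 (Bounded Amplification).** *For each $d\ge2$ there are constants $K_d$ and $\lambda_d$, with $\lambda_2=2$ and $2\le\lambda_d<2^{d-1}$ for $d\ge3$, such that*
$$\kappa(W,t)\le\frac{K_d}{1-\lambda_dt},\qquad0\le t<1/\lambda_d,\tag{4}$$
*for all $n$, all $k$, and all $k$-NN networks in $\mathbb R^d$. Consequently:*

1. *If $d=2$ and the ratio $\gamma_i/b_i$ is common to all users, then $R\le K_2$, however large the ratio is.*
2. *If $d\le3$ and $0\le\gamma_i\le b_i$ for all $i$, then $R\le K_3/(1-\lambda_3/4)$.*

The first statement depends on the particular form of the peer term in [3]: the factor $1-2t$ in (3) cancels the pole in (4) exactly. The second allows unequal peer strengths, so it also covers every choice of targeted users in [3, Section V].

The situation changes when users are matched on many attributes.

**Theorem 3 (Unbounded Amplification).** *Let $k\ge2$ and $0<t<1$. Suppose that $\mathbb R^{d-1}$ contains $M$ unit vectors with pairwise inner products below $1/2$, and that $Mt^4>108$. Then, for infinitely many $n$, there are $n$ locations in $\mathbb R^d$ whose $k$-NN network, under any tie-breaking, satisfies*
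$$\kappa(W,t)\ge\Big(\frac n{4k}\Big)^{\theta},\qquad\theta=1-\frac{\ln(108/t^4)}{\ln M}>0.$$
*Such vectors exist with $M\ge e^{(d-1)/8}$, and with $M=47104$ for $d=24$. In particular, if $d\ge24$ and the common ratio $\gamma_i/b_i$ is at least $4/5$, one high consumer can make $R$ grow as a power of $n$.*

The condition $k\ge2$ is needed. For $k=1$, the proof of Theorem 2 gives (4) with $\lambda_d=2$ in every dimension, in line with [8].

For fixed $k$, let $\kappa_n(t)$ be the maximum of $\kappa(W,t)$ over $k$-NN networks of $n$ users in $\mathbb R^d$. Let $t^*$ be the supremum of those $t<1$ for which $\kappa_n(t)$ is bounded in $n$.

**Corollary 1 (Dependence on Dimension).** *For $d,k\ge2$,*
$$2^{1-d}\le t^*\le108^{1/4}e^{-(d-1)/32},$$
*and for $0<t<1$,*
$$1-\frac{8\ln(108/t^4)}{d-1}\le\limsup_{n\to\infty}\frac{\ln\kappa_n(t)}{\ln n}\le\max\Big\{0,\,1-\frac{\ln(1/t)}{d\ln3}\Big\}.$$

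Thus the critical peer strength is $e^{-\Theta(d)}$ as $d\to\infty$. At any fixed positive common ratio, the worst-case amplification has growth exponent $1-\Theta(1/d)$.

Finally, the planar bound does not extend to all linear peer models, in which $t$ may approach one.

**Theorem 4 (Stronger Complementarity).** *There is $t_0<1$ such that, for every $t\in(t_0,1)$, $\kappa(W,t)$ is unbounded over $2$-NN networks in the plane.*

## IV. Propagation of Peer Effects

### A. Speed of the Comparison Walk

Let $X_0=i,X_1,\dots$ be the Markov chain with transition matrix $W$, and write $Z_\ell=z_{X_\ell}$. The influence of user $j$ on user $i$ is $G_{ij}=\sum_\ell t^\ell\,\mathbb P(X_\ell=j)$.

By (1), the radius $r_{X_\ell}$ at most doubles at each step, so the squared displacement is $O(4^\ell r_i^2)$. On average it is much smaller.

**Lemma 2.** *In every $k$-NN network, in any dimension, $\mathbb E|Z_\ell-z_i|^2\le9\cdot2^\ell r_i^2$.*

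**Lemma 3.** *Let $\Lambda_\ell=r_i+2|Z_\ell-z_i|$. For each $d\ge2$ there are $C_d$ and $\lambda_d$, with $\lambda_2=2$ and $2\le\lambda_d<2^{d-1}$ for $d\ge3$, such that every $k$-NN network in $\mathbb R^d$ satisfies*
$$\mathbb E\Lambda_\ell^d\le C_d\lambda_d^\ell r_i^d\qquad\forall\,\ell\ge0.$$

The $d$-th moment is the useful one because $r_i^d$ is a volume, and Lemma 1 bounds sums of these volumes. This controls a user's influence on any one scale of distances.

### B. Links Across Scales

The number of scales is unbounded, and one link can skip arbitrarily many of them. The next lemma handles such links. Counting the long links that cross a scale is an idea from the case $k=1$ in [8]. Here the bound has to be independent of $k$.

**Lemma 4.** *Give each user an integer level $s_i\ge0$, and let $J_i$ be the smallest interval containing the levels of $i$ and her neighbors. Let $\mathcal L\subseteq\mathcal I$ and an integer $Q\ge1$ satisfy:*

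1. *$|s_i-s_j|\le1$ whenever $i\notin\mathcal L$ and $j\in\mathcal N_i$;*
2. *every integer lies in $J_i$ for at most $Qk$ users $i\in\mathcal L$.*

*Then $\sum_{i\in\mathcal L}G_{ij}\le(2+8Q)^{10Q}$ for all $j$ and all $t\le1/2$.*

## V. Conclusion

We studied how far the boomerang effect can spread when comparison groups consist of nearest neighbors and prices are fixed. Under the assumption $\gamma_i<b_i$ of [3], aggregate consumption rises by at most a constant factor in dimensions up to three. From dimension 24 on, and for $k\ge2$, it can rise by a power of the number of users.

These are worst-case statements. The constants in Theorem 2 are far too large for calibration, and the examples in Theorem 3 use strongly clustered locations and one very high consumer. Dimensions 4 through 23 remain undecided under the assumption of [3]. The best planar constant is also open.

## References

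[1] H. Allcott, "Social norms and energy conservation," *J. Public Econ.*, vol. 95, 2011.

[2] P. W. Schultz, J. M. Nolan, R. B. Cialdini, N. J. Goldstein, and V. Griskevicius, "The constructive, destructive, and reconstructive power of social norms," *Psychol. Sci.*, vol. 18, 2007.

[3] D. P. Zhou, M. Roozbehani, M. A. Dahleh, and C. J. Tomlin, "How peer effects influence energy consumption," arXiv:1703.00980, 2017.

[4] H. H. Kelejian and I. R. Prucha, "A generalized moments estimator for the autoregressive parameter in a spatial model," *Int. Econ. Rev.*, vol. 40, 1999.

[5] L.-F. Lee, "Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models," *Econometrica*, vol. 72, 2004.

[6] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[7] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis, "Separators for sphere-packings and nearest neighbor graphs," *J. ACM*, vol. 44, 1997.

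[8] D. Eppstein, M. S. Paterson, and F. F. Yao, "On nearest-neighbor graphs," *Discrete Comput. Geom.*, vol. 17, 1997.

[9] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *J. Mach. Learn. Res.*, vol. 11, 2010.

[10] T. B. Hashimoto, Y. Sun, and T. S. Jaakkola, "Metric recovery from directed unweighted graphs," arXiv:1411.5720, 2014.

[11] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, "Geometric inference for probability measures," *Found. Comput. Math.*, vol. 11, 2011.

[12] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.

[13] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed., Springer, 1999.

## Appendix

### Proof of Lemma 1

We recall the standard argument. Let $u=0$. Among the users in question, select one, $i$, farthest from the origin. Remove her together with every remaining user $h$ whose direction makes an angle below $60^\circ$ with $z_i$. For these users,
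$$|z_i-z_h|^2<|z_i|^2+|z_h|^2-|z_i||z_h|\le|z_i|^2\le r_i^2,$$
so at most $k$ users are removed. Repeat until none remain. The selected directions have pairwise angles of at least $60^\circ$, so there are at most $\tau_d$ rounds. ∎

Integrating over $u$ gives the following consequence. Suppose that, for some set of users $i$, balls $B_i\subseteq\bar B(z_i,r_i)$ of radii $\sigma_i$ all lie in one ball of radius $\varrho$. Then
$$\sum_i\sigma_i^d\le\tau_dk\varrho^d.\tag{5}$$

### Proof of Theorem 1

By Lemma 1, the column sums of $W^\ell$ are at most $\tau_d^\ell$. Hence $\kappa(W,t)\le1/(1-\tau_dt)$, and (3) gives the upper bound.

In the plane, put one user at the center of a regular pentagon and a tight cluster of $k$ users at each vertex. The side exceeds the circumradius, so all $5k$ outer users have the central user as a neighbor. Thus $\kappa(W,t)\ge1+5t$, and $(1-2t)(1+5t)>1$ for $0<t<3/10$. ∎

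### Proof of Lemma 2

Let
$$S_j=\frac1k\sum_{h\in\mathcal N_j}|z_j-z_h|^2,\qquad\Delta=k(WS-2S).$$
Up to normalization, $S$ is the squared distance to a measure of [11], and (7) below is its semiconcavity inequality.

*Step 1: A local inequality.* We claim that every $A\subseteq\mathcal N_j$ with $|A|\le2$ satisfies
$$\Delta_j\le(1-|A|)S_j+\sum_{h\in A}\big(S_h-|z_h-z_j|^2\big).\tag{6}$$
Write $e_h=z_h-z_j$, $v=\sum_{h\in\mathcal N_j}e_h$, $v_A=\sum_{h\in A}e_h$, and $E_A=\sum_{h\in A}|e_h|^2$.

For $h\in\mathcal N_j$, the set $\mathcal N_j\cup\{j\}$ contains $k$ users other than $h$. Since $\mathcal N_h$ minimizes the sum of squared distances from $z_h$ over all such $k$-sets,
$$kS_h\le(k+1)|e_h|^2+kS_j-2\langle e_h,v\rangle.\tag{7}$$
Sum (7) over $h\in\mathcal N_j\setminus A$, and use $-2\langle v-v_A,v\rangle\le|v_A|^2/2\le E_A$. After division by $k$, this gives
$$\sum_{h\in\mathcal N_j\setminus A}S_h\le(2k+1-|A|)S_j-E_A,$$
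which is (6).

*Step 2: A potential.* Call $h\in\mathcal N_j$ a *one-way neighbor* of $j$ if $j\notin\mathcal N_h$. In that case $S_h\le r_h^2\le|z_h-z_j|^2$. Let $\chi_j=1$ if $j$ has a one-way neighbor and $\chi_j=0$ otherwise. Put $F=\Delta+\chi S$, where $\chi S$ is the entrywise product.

Let $A$ consist of a single one-way neighbor of $j$ if there is one, and let $A$ be empty otherwise. Then (6) yields
$$F_j\le S_j.\tag{8}$$
If $i$ and $j$ are neighbors of each other, we can add $i$ to this set $A$ and obtain
$$F_j\le S_i-|z_i-z_j|^2.\tag{9}$$

Now fix $i$ and average over $j\in\mathcal N_i$. If $\chi_i=0$, then (9) applies to every $j$, so $(WF)_i\le0$. If $\chi_i=1$, use (8) for the one-way neighbors of $i$ and (9) for the others. In both cases $F_j\le S_i+|z_i-z_j|^2$, so $(WF)_i\le2S_i$. Therefore $WF\le2\chi S$.

It follows that the vector $\Psi=kWS+\chi S=F+2kS$ satisfies
$$W\Psi\le2\chi S+2kWS=2\Psi.$$

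*Step 3: Iteration.* By (8), $kWS\le\Psi\le3kS$. Hence $W^\ell S\le\frac32\,2^\ell S$ for all $\ell\ge0$. Since $\mathbb E|Z_{\ell+1}-Z_\ell|^2=(W^\ell S)_i$ and $S_i\le r_i^2$, Minkowski's inequality gives
$$\big(\mathbb E|Z_\ell-z_i|^2\big)^{1/2}\le\sqrt{3/2}\;r_i\sum_{m<\ell}2^{m/2}\le3\cdot2^{\ell/2}r_i.\qquad∎$$

### Proof of Lemma 3

Normalize so that $z_i=0$ and $r_i=1$. Lemma 2 gives $\mathbb E\Lambda_\ell^2\le49\cdot2^\ell$, which settles $d=2$.

Let $d\ge3$. We first show that four consecutive steps are unlikely to be nearly maximal. By (1), $|Z_m-Z_{m-1}|\le2^{m-1}$. Thus $|Z_4|\le15$, and equality forces $|Z_1|=1$ and $Z_m=(2^m-1)Z_1$ for $m\le4$. By compactness of the set of step vectors with these length bounds, there is $\eta=\eta(d)\in(0,1)$ such that $|Z_4|>15-\eta$ implies
$$|Z_1|>0.99,\qquad|Z_m-(2^m-1)Z_1|<0.1\quad(m=2,3,4).$$

Condition on $X_1$ with $|Z_1|>0.99$. Let $A_m$ be the set of users at distance less than $0.1$ from $(2^m-1)Z_1$, and put $f_m=|A_m|/k$. The sets $\{X_1\},A_2,A_3,A_4$ are disjoint.

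A user $h\in A_3$ is within $6.1$ of every user in $\{X_1\}\cup A_2\cup A_3$, and farther than $7.7$ from every user in $A_4$. So if $\mathcal N_h$ meets $A_4$, it also contains the $|A_2|+|A_3|$ users of the former set other than $h$. Therefore
$$\mathbb P\big(|Z_4|>15-\eta\mid X_1\big)\le f_2f_3(1-f_2-f_3)_+\le\tfrac1{27}.$$
Since $r_{X_4}\le1+|Z_4|$, we can choose $q>d$, depending only on $d$, such that
$$\mathbb E\,r_{X_4}^q\le\frac{16^q}{27}+(16-\eta)^q\le\frac{16^q}{20}.$$

Put $\nu=2\cdot20^{-1/(4q)}>1$. By scaling, the last estimate applies from every starting user. Using it on blocks of four steps, and (1) on the at most three remaining steps, we get $(\mathbb E\,r_{X_\ell}^q)^{1/q}\le8\nu^\ell$.

As $\Lambda_\ell\le1+2\sum_{m<\ell}r_{X_m}$, Minkowski's inequality yields
$$\mathbb E\Lambda_\ell^q\le C\nu^{q\ell}=C(\mu2^{q-1})^\ell,\qquad\mu=2\cdot20^{-1/4}\in(0.9,1),$$
where $C$ depends only on $d$. With $\vartheta=(d-2)/(q-2)$, Hölder's inequality gives
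$$\mathbb E\Lambda_\ell^d\le(\mathbb E\Lambda_\ell^2)^{1-\vartheta}(\mathbb E\Lambda_\ell^q)^\vartheta\le C_d(\mu^\vartheta2^{d-1})^\ell.$$
Take $\lambda_d=\mu^\vartheta2^{d-1}$. ∎

For $k=1$, the radius never increases along the walk, so $\Lambda_\ell\le(2\ell+1)r_i$. In that case the moment bound holds with $\lambda_d=2$ in every dimension.

### Proof of Lemma 4

Give a walk of length $\ell$ along neighbor links the weight $(t/k)^\ell$, so that $G_{ij}$ is the total weight of the walks from $i$ to $j$. For $\ell\ge1$, the walks of length $\ell$ from $i$ to $j$ have total weight
$$t^\ell(W^\ell)_{ij}\le2^{-\ell}/k.\tag{10}$$

For $U\subseteq\mathcal I$, a *$U$-walk* is either a walk of length zero, or a walk that starts in $\mathcal L$ and has all its non-final vertices in $U$. Let $H(U)$ be the maximum over $j$ of the total weight of the $U$-walks ending at $j$. This is finite because $t<1$. It suffices to bound $H(\mathcal I)$.

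The *intervals of $U$* are the $J_i$ with $i\in U\cap\mathcal L$, counted with multiplicity. The *load* of $U$ is the largest number of them that contain one integer. Every load is at most $Qk$, and load zero implies $H(U)=1$.

For each $U$ we construct $U_0\subseteq U$ whose load is zero or at least $k/10$ below that of $U$, and which satisfies
$$H(U)\le(2+8Q)H(U_0).\tag{11}$$
Applying this $10Q$ times proves the lemma.

*Step 1: Cuts.* Put $c_0=0$. Let $c_{h+1}$ be the least integer $c>c_h$ such that fewer than $k/10$ intervals of $U$ contain $[c_h,c]$. Call the $c_h$ *cuts*, and call $[c_h,c_{h+1})$ *block $h$*.

Obtain $U_1$ from $U$ by deleting the users of $\mathcal L$ whose intervals contain at least two cuts. Obtain $U_0\subseteq U_1$ by deleting those whose intervals contain at least one.

No interval of $U_0$ contains a cut. If $c_h<s<c_{h+1}$, then at least $k/10$ intervals of $U$ contain $[c_h,s]$, and all of these are deleted. So $U_0$ has the required load.

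*Step 2: Links.* A *link* is a walk of positive length whose interior vertices lie in $U_1$. A step from a user in $U_1$ changes the block index by at most one. Hence, if there is a link of length $\ell$ from $i$ to a fixed user $j$, its second vertex lies in one of at most $2\ell-1$ consecutive blocks determined by $j$ and $\ell$. The interval $J_i$ meets that block.

If $i\in U_1\setminus U_0$, then $J_i$ contains one of the at most $2\ell$ cuts bounding these blocks. There are at most $2\ell Qk$ such users.

If $i\in U\setminus U_1$, then $J_i$ contains one of at most $2\ell+1$ pairs of consecutive cuts. There are at most $(2\ell+1)k/10$ such users.

By (10), the links to $j$ from $U_1\setminus U_0$ and from $U\setminus U_1$ have total weights at most
$$\sum_{\ell\ge1}2\ell Q\,2^{-\ell}=4Q\qquad\text{and}\qquad\sum_{\ell\ge1}\frac{2\ell+1}{10}\,2^{-\ell}=\frac12,$$
respectively.

*Step 3: Splitting walks.* If a $U$-walk is not a $U_1$-walk, split it at its last non-final vertex in $U\setminus U_1$. The pieces are a $U$-walk and a link, so
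$$H(U)\le H(U_1)+\tfrac12H(U).$$
If a $U_1$-walk is not a $U_0$-walk, split it at its first non-final vertex in $U_1\setminus U_0$. The pieces are a $U_0$-walk and a link, so
$$H(U_1)\le(1+4Q)H(U_0).$$
Together these give (11). ∎

### Proof of Theorem 2

Write $\lambda=\lambda_d$, and note that $t<1/2$. Fix a user $o$, and normalize so that $z_o=0$ and $r_o=1$. Put
$$\rho_i=1+|z_i|,\qquad s_i=\lfloor\log_2\rho_i\rfloor.$$
By (1), $r_i\le\rho_i$. Call $i$ *wide* if $r_i>\rho_i/2$, and *narrow* otherwise. User $o$ is wide. Every step at most doubles $\rho$, and a step from a narrow user at most halves it.

*Step 1: Wide users.* We apply Lemma 4 with $\mathcal L$ the set of wide users. Its first condition holds by the preceding sentence.

For the second, let $i$ be wide and let $s\in J_i$ be an integer. Then $s_i\ge s-1$, so $r_i>2^{s-2}$. Also, $\bar B(z_i,r_i)$ contains a user of level at most $s$, whose location has norm below $2^{s+1}$. Shrinking the ball toward this location gives a sub-ball of radius $2^{s-2}$ inside $\bar B(0,10\cdot2^{s-2})$. By (5), there are at most $Qk$ such users $i$, where $Q=10^d\tau_d$. Hence
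$$\sum_{j\text{ wide}}G_{jo}\le(2+8Q)^{10Q}.\tag{12}$$

*Step 2: Reaching a wide user.* Fix a wide user $j$. Let $P_\ell(i,j)$ be the probability, starting from $i$, that $X_0,\dots,X_{\ell-1}$ are narrow and $X_\ell=j$. We claim that
$$\sum_iP_\ell(i,j)\le C_d'\lambda^\ell,\qquad C_d'=1+2\cdot16^d\tau_dC_d.\tag{13}$$
This is clear for $\ell=0$, so let $\ell\ge1$. Given the first $\ell-1$ steps, the last step reaches $j$ with probability at most $1/k$. Since $|z_i|+r_i<2\rho_i$, inequality (5) also gives
$$\sum_{i:\,\rho_i<\varrho}r_i^d\le\tau_dk(2\varrho)^d.\tag{14}$$
We divide the starting users into three groups.

(a) *Users with $|z_i-z_j|<r_j$.* There are at most $k$ of them, so they contribute at most $1$.

(b) *Other users with $\rho_i<4\rho_j$.* If $j\in\mathcal N_{X_{\ell-1}}$, then by (1),
$$\rho_j/2<r_j\le|z_i-z_j|\le|Z_{\ell-1}-z_i|+r_{X_{\ell-1}}\le\Lambda_{\ell-1}.$$
Lemma 3 and Markov's inequality give
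$$P_\ell(i,j)\le\frac{C_d}k\lambda^{\ell-1}\Big(\frac{2r_i}{\rho_j}\Big)^d.$$
By (14), this group contributes at most $16^d\tau_dC_d\lambda^{\ell-1}$.

(c) *Users with $2^{m+1}\rho_j\le\rho_i<2^{m+2}\rho_j$ for some $m\ge1$.* Steps from narrow users at most halve $\rho$. The event therefore requires $\ell>m$ and $\rho_{X_{\ell-m}}\le2^m\rho_j$, and hence $\Lambda_{\ell-m}\ge2^m\rho_j$. This condition is decided before the last step, so
$$P_\ell(i,j)\le\frac{C_d}k\lambda^{\ell-m}\Big(\frac{r_i}{2^m\rho_j}\Big)^d.$$
By (14), each $m$ contributes at most $8^d\tau_dC_d\lambda^{\ell-m}$.

Since $\lambda\ge2$, adding these contributions proves (13).

*Step 3: Conclusion.* Split each walk to $o$ at its first wide user. By (12) and (13),
$$\sum_iG_{io}=\sum_{j\text{ wide}}G_{jo}\sum_{\ell\ge0}t^\ell\sum_iP_\ell(i,j)\le\frac{C_d'(2+8Q)^{10Q}}{1-\lambda t}.$$
This is (4). Statement 1 follows from (3). For statement 2, regard the network as lying in $\mathbb R^3$, and use $R\le\kappa(W,1/4)$ and $\lambda_3<4$. ∎

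### Proof of Theorem 3

*Step 1: A tree of sites.* An *arm* with base $v$, unit direction $\omega$, and scale $\sigma$ consists of the four sites
$$v+\sigma\alpha\omega,\qquad\alpha=34,\ 56,\ 70,\ 80.$$
The *predecessor* of a site is the previous site on the arm, or the base in the case of the first site. The *gap* of a site is the distance to its predecessor, so the gaps are $34\sigma,22\sigma,14\sigma,10\sigma$. The last site is the *tip*.

Start with one arm of scale 1, which forms generation 0. At the tip of each arm attach $M$ arms of $0.3$ times its scale, whose directions are a copy of the given vectors in $\omega^\perp$. Stop at generation $D$. All descendants of the tip of an arm of scale $\sigma$ lie within
$$80\sigma(0.3+0.3^2+\cdots)<34.3\sigma$$
of that tip.

*Step 2: Separation.* We claim that if neither of two distinct sites $u,u'$ is the predecessor of the other, then $|u-u'|$ exceeds both of their gaps. After rescaling, there are three cases.

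(a) *Both lie on one arm of scale 1.* The required inequalities are $36>34$, $46>34$, and $24>22$.

(b) *Site $u$ lies on an arm of scale 1, and $u'$ descends from its tip.* The gap of $u'$ is at most $10.2$. Let $\delta$ be the distance from $u$ to the tip.

If $u'$ lies on a child arm, then $|u-u'|\ge\sqrt{\delta^2+10.2^2}$. For $\delta=0$ this improves to $16.8$, because $u'$ is then not a first site. Otherwise $u'$ is within $10.3$ of the tip of a child arm, and $|u-u'|\ge\sqrt{\delta^2+24^2}-10.3$. The resulting lower bounds are:

| $\delta$ | Must exceed | Child arm | Later arm |
|---|---|---|---|
| 46 | 34 | 47 | 41 |
| 24 | 22 | 26 | 23 |
| 10 | 14 | 14.2 | 15.7 |
| 0 | 10.2 | 16.8 | 13.7 |

(c) *The sites lie in different branches at a common base.* Let these branches begin with arms of scale 1 and directions $\omega,\omega'$. For $\alpha,\alpha'>0$,
$$|\alpha\omega-\alpha'\omega'|^2>\alpha^2+\alpha'^2-\alpha\alpha'\ge\max\{\alpha\alpha',\tfrac34\alpha'^2\}.$$
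If both sites lie on these two arms, their distance exceeds $34$. If exactly one does, it exceeds $40\sqrt3-34.3>34$. If neither does, it exceeds $80-2\cdot34.3>10.2$. This proves the claim.

Moreover, the successors of a tip are at distance $10.2\sigma$, which exceeds its gap $10\sigma$. Consider the closed ball around a site with radius equal to its gap. It can contain only that site, its predecessor, and the next site on the same arm.

*Step 3: Users.* Let $m=\lceil k/3\rceil$ and $m'=k+1-2m$. Then $m'\ge k/4$: this is immediate for $k=2,3$, and $m'\ge(k-1)/3\ge k/4$ for $k\ge4$.

Replace the four sites of each arm by clusters of $m,m',m,m$ distinct users. The clusters belonging to any ball from Step 2 contain at most $2m+m'=k+1$ users. If the clusters are tight enough, every user therefore has the entire predecessor cluster, when there is one, among her $k$ neighbors.

A walk from a tip thus reaches the preceding tip in four steps with probability at least $m^3m'/k^4\ge1/108$. There are $mM^D$ users at the tips of generation $D$, and $m$ users at the tip of generation 0. So some column of $W^{4D}$ has sum at least $(M/108)^D$, and
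$$\kappa(W,t)\ge(Mt^4/108)^D=M^{\theta D}.$$
Finally, $n=(k+1+m)(1+M+\dots+M^D)\le4kM^D$, which gives the stated bound.

*Step 4: Directions.* Take a maximal set of unit vectors in $\mathbb R^{d-1}$ with pairwise inner products below $1/2$. The caps $\{u:\langle u,\omega\rangle\ge1/2\}$ around them cover the sphere. Each cap has normalized measure at most $e^{-(d-1)/8}$ [12, Lemma 2.2], so $M\ge e^{(d-1)/8}$.

The minimal vectors of the Leech lattice in $\mathbb R^{24}$ have squared norm 4 and pairwise inner products at most 2. Exactly $47104$ of them have inner product 1 with a fixed minimal vector $v$ [13]. Their projections onto $v^\perp$ have squared norm $15/4$ and pairwise inner products at most $7/4$. Normalizing gives $47104$ unit vectors in $\mathbb R^{23}$ with inner products at most $7/15<1/2$.

A common ratio of at least $4/5$ means $t\ge2/9$, and $47104\,(2/9)^4>114>108$. The last assertion of the theorem now follows from the remark after (3). ∎

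### Proof of Corollary 1

Theorem 2 gives the lower bound on $t^*$. Theorem 3 with $M\ge e^{(d-1)/8}$ gives the upper bound on $t^*$ and the lower bound on the exponent. The latter is trivial when it is not positive.

For $0\le\vartheta\le1$, the column sums of $W^\ell$ are at most
$$\min\{n,3^{d\ell}\}\le n^\vartheta3^{d(1-\vartheta)\ell}.$$
Hence $\kappa_n(t)=O(n^\vartheta)$ whenever $3^{d(1-\vartheta)}t<1$. This gives the upper bound on the exponent. ∎

### Proof of Theorem 4

Use the tree from the proof of Theorem 3 in the plane, with one user per site. Attach two opposite child arms at each tip, perpendicular to the parent arm and with $0.3$ times its scale. Each arm now has seven sites, with gaps
$$34,\ 22,\ 14,\ 10,\ 6,\ 5,\ 3$$
times its scale. The descendants of a tip of scale $\sigma$ lie within $40.3\sigma$ of it.

We claim that, outside generation 0, the two nearest neighbors of a tip are the two preceding sites, and those of any other site are its predecessor and successor. At scale 1, the claimed radii $r_i$ are $34,22,14,10,6,5,8$.

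Within an arm, the claim holds because the gaps decrease and each of the first five is less than the sum of the next two. Two branches of scale 1 at a common base lie in half-planes at distance $68$, so they do not interfere.

It remains to compare a site on an arm of scale 1 with a descendant of that arm's tip. The site is at distance $\delta=60,38,24,14,8,3$, or $0$ from the tip, and the descendant's claimed radius is at most $10.2$. Their distance is at least $\sqrt{\delta^2+10.2^2}$ if the descendant lies on a child arm, and at least $\max\{\delta,28.2\}-12.1$ otherwise.

The distance therefore exceeds both claimed radii, except for a tip and the first site of a child arm. These two are at distance $10.2>8$, so the tip is a neighbor of that site but not conversely. This proves the claim.

A walk from a tip outside generation 0 thus stays on its arm until it reaches the preceding tip. This takes an almost surely finite time $\xi$, whose law is the same for all arms. Since $\phi(t)=\mathbb E\,t^\xi\to1$ as $t\uparrow1$, there is $t_0<1$ with $2\phi(t)>1$ for all $t\in(t_0,1)$.

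Let $j$ be the tip of generation 0. By the strong Markov property, each of the $2^D$ tips $i$ of generation $D$ satisfies $G_{ij}\ge\phi(t)^D$. Hence $\kappa(W,t)\ge(2\phi(t))^D$, which tends to infinity with $D$. ∎
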